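# The Error Bias of ZFP Without the Leading-Bit Assumption: Exact Formulas and Smooth Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossy compression reduces the cost of storing floating-point data, but a systematic compression error can distort statistics computed from that data. Fox and Lindstrom derived the expected error of the ZFP compressor under two main assumptions: every lossy step receives uniformly random bits, and no transform coefficient loses its leading bit. The second assumption fails for smooth data. We analyze fixed-precision ZFP without either assumption on the intermediate steps. For inputs with uniformly random trailing bits, we compute the bias exactly over explicit ranges of precisions and exponents. For general input distributions, we give a formula with an explicit remainder, and we evaluate it when the coefficients are symmetric and unimodal. Finally, we treat a single nondegenerate smooth function of $d$ variables, with no random model. Suppose the grid spacing $h$ tends to zero, the quantization step is of order $h^\alpha$ with $\alpha$ not an integer, and the word length grows enough to make round-off negligible. Then the normalized mean error converges to one of $3d+1$ explicit patterns. The earlier formula gives the last of them, which occurs only for $\alpha>3d$.

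## 1. Introduction

Simulations and instruments produce more floating-point data than can be stored or moved at acceptable cost. Lossless methods recover little of this cost, so many applications accept a small error in exchange for a much smaller representation. ZFP [8] is a widely used compressor of this kind. It divides a $d$-dimensional array into blocks of $4^d$ values, decorrelates each block, and discards the low-order negabinary digits of the resulting coefficients.

A bound on the error is not enough for statistical work. An error with nonzero mean survives averaging, and a mean that depends on the position within a block appears as a spurious periodic signal. Lindstrom [9] measured the error distributions of several compressors. Hammerling et al. [5] observed a position-dependent bias of ZFP in climate data and proposed a correction in the decoder. Diffenderfer et al. [2] proved worst-case error bounds, which Fox et al. [3] carried over to iterative methods.

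The closest work is that of Fox and Lindstrom [4]. Their main result [4, Theorem 5.5], written as the sum of the terms in their Lemmas 5.1–5.4, is

$$
\mathbb E[\hat x-x]=2^{\ell}L_d^{-1}\Big(\pm\frac{\Delta}{6}\mathbf 1+\mathbf E_d\Big). \tag{1.1}
$$

Here $L_d$ is the decorrelating transform, $2^\ell$ is the scale of the block, $\Delta$ is the integer quantization step, and $\mathbf E_d$ is a small constant vector. They assume that each lossy step receives uniformly random bits, that every coefficient keeps its leading one-bit, and that at least $2d$ bit planes are discarded. As they point out, the leading-bit assumption is unlikely to hold for smooth blocks, which are the blocks ZFP is designed for. They suggest that (1.1) then describes a worst case. We know of no later analysis that removes these assumptions.

In this paper, we determine the bias from hypotheses on the input alone.

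* **Exact formulas.** For integer blocks that are uniform modulo a suitable power of two, Theorem 5.3 gives the exact bias for any number of discarded bit planes. Theorem 5.4 gives it for floating-point blocks with uniformly random fractions, over explicit ranges of precisions and exponents. The lower-order term in (1.1) changes for such blocks.
* **General distributions.** Theorem 5.5 gives the bias for any input distribution, with an explicit remainder, provided the quantization step is well above round-off. A symmetric unimodal coefficient contributes between $0$ and $1/4$ of a step, and both ends are attained. Hence (1.1) is not a worst case for this class.
* **Smooth fields.** Theorem 5.6, our main result, concerns one fixed nondegenerate smooth function. It gives the limit of the mean error as the grid is refined, with a step that is at least a power of the spacing and with negligible round-off. Under a stronger nondegeneracy condition, it also gives the limiting joint distribution of the errors in a block.

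Several of our tools are classical. Sripad and Snyder [10] characterized when a quantization error is uniform. Jimenez, Wang, and Wang [7] studied the white noise hypothesis for random vectors under fine quantization. Chen [1] gave nonasymptotic moment bounds for rounded variables, and Vladimirov [12] proved independence and uniformity of round-off errors for linear maps on lattices. Exponential sums were used to analyze quantization without a random model by Güntürk [6] and by Wang and Xu [13]. We take the step-by-step decomposition of the ZFP error from [2, 4].

Section 2 fixes notation, and Section 3 describes the algorithm. Section 4 analyzes the individual operators, and Section 5 combines them. Section 6 evaluates the formulas in examples, Section 7 applies them to bias correction, and Section 8 concludes.

## 2. Preliminaries: Notation and Background Results

Blocks are indexed by $I=\{0,1,2,3\}^d$. We write $i\in I$ for a position and $\nu\in I$ for a frequency, with $|\nu|=\sum_j\nu_j$. The norm $\|\cdot\|$ is the maximum norm, $s_+=\max(s,0)$, and $[P]$ equals one if $P$ holds and zero otherwise.

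**Table 1.** Notation.

| Symbol | Description |
|---|---|
| $k\le q$ | floating-point and block-floating-point precisions |
| $\beta$, $m=q+2-\beta$ | numbers of bit planes kept and discarded, $3\le\beta\le q+2$ |
| $e$, $\ell=e-q+1$ | block exponent and shift |
| $\Delta=2^m$, $\delta=2^\ell\Delta=2^{e+3-\beta}$ | quantization step in integer units and in data units |
| $\sigma=(-1)^m$, $\theta=\frac12+\frac\sigma6$ | parity and offset of the quantizer |
| $\varphi(t)=\lfloor t+\theta\rfloor-t$ | quantization error in units of the step |
| $\varepsilon=2^{\beta-k-2}$ | last place of the largest entry, divided by $\delta$ |
| $v_\nu$, $\Lambda=(15/4)^d$ | column $\nu$ and norm of $L_d^{-1}$ |

A two's complement bit string extended infinitely to the left is a 2-adic integer. Sums, differences, parities, and the shift $\lfloor\cdot/2\rfloor$ are defined on the set $\mathbb Z_2$ of these strings as usual. For $s\ge0$, let $U_s$ be the law of a string whose lowest $s$ bits vanish and whose other bits are independent and fair. It is invariant under negation. We will use the following fact:

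$$
\text{a law on }2^s\mathbb Z_2\text{ that is invariant under adding some odd multiple of }2^s\text{ equals }U_s. \tag{2.1}
$$

This holds because such an element generates $2^s\mathbb Z/2^n\mathbb Z$ for every $n\ge s$. A random integer *has law $U_s$ modulo $2^n$* if its residue is distributed like that of a $U_s$ variable.

For smooth data we need a nondegeneracy condition.

**Definition 2.1.** A $C^\infty$ function $F$ on a neighborhood of $[0,1]^d$ is *curved* if, for every $r\ge2$, the set $\{u\in[0,1]^d:\partial_1^rF(u)=\dots=\partial_d^rF(u)=0\}$ has measure zero.

A real analytic function on a connected neighborhood is curved unless it is a polynomial. The level sets of a curved function have measure zero, because the first derivatives of a smooth function vanish almost everywhere on a level set, and hence so do the second derivatives.

**Theorem 2.2** (van der Corput; see [11, Theorems 5.9, 5.11, and 5.13]). *Let $r\ge2$, $N\ge1$, and $c_r=1/(2^r-2)$. Suppose $\Psi$ is a real $C^r$ function with $0<B\le|\Psi^{(r)}|\le CB$ on an interval of length at most $N$. Then the sum over the integers in that interval satisfies*

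$$
\Big|\sum_n\exp(2\pi\mathrm i\,\Psi(n))\Big|\le C'\big(NB^{c_r}+N^{1-2^{2-r}}B^{-c_r}\big),
$$

*where $C'$ depends only on $r$ and $C$.*

## 3. The ZFP Algorithm

We use the eight steps of [2, 4] in fixed-precision mode, and we assume throughout that no overflow or underflow occurs. The operator $\mathrm{fl}_k$ maps a real number to one of its two neighbors with $k$ significant bits, and it fixes representable numbers. Any rounding mode is allowed.

### 3.1. Steps 1 and 2

The array is divided into blocks $x\in\mathbb R^I$. A zero block is reproduced exactly. For any other block, set $e=\lfloor\log_2\|\mathrm{fl}_k(x)\|\rfloor$, and let $w\in\mathbb Z^I$ be $2^{-\ell}\mathrm{fl}_k(x)$ truncated toward zero. If $x$ already consists of floating-point numbers, then $\mathrm{fl}_k(x)=x$.

### 3.2. Step 3

The ideal transform is $L_d=L^{\otimes d}$, where

$$
L=\frac1{16}\begin{bmatrix}4&4&4&4\\5&1&-1&-5\\-4&4&4&-4\\-2&6&-6&2\end{bmatrix},\qquad
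L^{-1}=\frac14\begin{bmatrix}4&6&-4&-1\\4&2&4&5\\4&-2&4&-5\\4&-6&-4&1\end{bmatrix}.
$$

We have $\|L\|=1$, and every row of $L^{-1}$ has absolute sum $15/4$. We set $g=L^{-1}\mathbf 1=\frac14(5,15,1,-5)^t$.

Let $H(a,b)=(\lfloor\frac{a+b}2\rfloor,\ b-\lfloor\frac{a+b}2\rfloor)$. The integer transform $y=\tilde La$ is

$$
\begin{aligned}
&(b_0,b_3)=H(a_0,a_3),\qquad (b_2,b_1)=H(a_2,a_1),\\
&(y_0,y_2)=H(b_0,b_2),\qquad (c_3,c_1)=H(b_3,b_1),\\
&y_3=c_3+\lfloor c_1/2\rfloor,\qquad y_1=c_1-\lfloor y_3/2\rfloor .
\end{aligned}\tag{3.1}
$$

The backward transform $\tilde L^{-1}$ recovers $c_1=y_1+\lfloor y_3/2\rfloor$ and $c_3=y_3-\lfloor c_1/2\rfloor$. It then undoes each $H$ by the map $(s,t)\mapsto(s-t,s+t)$. It is not an exact inverse of $\tilde L$.

The transform $\tilde L_d$ applies $\tilde L$ to every line of the block along axes $1,\dots,d$ in turn. The transform $\tilde L_d^{-1}$ applies $\tilde L^{-1}$ along axes $d,\dots,1$. In either direction, *pass $j$* is the pass along axis $j$.

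### 3.3. Steps 4–8

Steps 4–7 reorder the coefficients, convert them to negabinary, and encode them without loss. Step 8 sets the lowest $m$ negabinary digits of each coefficient to zero. We denote this map by $Q$. The composite operator is

$$
y=\tilde L_dw,\qquad \hat w=\tilde L_d^{-1}Qy,\qquad \hat x=\mathrm{fl}_k(2^\ell\hat w).
$$

## 4. Bias of the Individual Operators

### 4.1. The Truncation Operator

Truncation is a uniform quantizer with an offset, whether or not the leading bit survives.

**Lemma 4.1.** *For every integer $y$, $Qy=\Delta\lfloor y/\Delta+\theta\rfloor$. If $y$ has law $U_s$ modulo $\Delta$, then*

$$
\mathbb E[Qy-y]=\tfrac16\big((-2)^m-(-2)^{\min(s,m)}\big).
$$

*Proof.* The sums $\sum_{j<m}b_j(-2)^j$ with $b_j\in\{0,1\}$ are the $\Delta$ consecutive integers starting at $-a$, where $a=\sum_{j<m,\ j\text{ odd}}2^j=\theta\Delta-\frac23$. Since $Qy$ is a multiple of $\Delta$, we get $Qy=\Delta\lfloor(y+a)/\Delta\rfloor$. Adding $\frac23$ to the integer $y+a$ does not change this floor.

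Under $U_s$, the discarded digits below position $s$ vanish and the others are fair. The mean is therefore $-\frac12\sum_{s\le j<m}(-2)^j$. ∎

Call a real random variable *symmetric unimodal* if its law is a mixture of uniform laws on intervals $[-a,a]$, $a\ge0$. Let $\mathcal M=(\frac13,\frac23)+\mathbb Z$. For $0<\eta\le\frac16$, let

$$
\omega_\eta(T)=\mathbb P\big(\operatorname{dist}(T+\theta,\mathbb Z)\le\eta\big).
$$

**Lemma 4.2.**

(i) *If $T$ has a density of total variation $V$, then $|\mathbb E\varphi(T)-\sigma/6|\le V/16$ and $\omega_\eta(T)\le(2+V)\eta$.*

(ii) *If $T$ is symmetric unimodal, then $\omega_\eta(T)\le6\eta$ and*

$$
\sigma\,\mathbb E\varphi(T)=\tfrac12\,\mathbb P(T\in\mathcal M)\in[0,\tfrac14].
$$

*Both endpoints are attained.*

(iii) *If $T$ is a mixture of centered Gaussians, this value is at most $\frac16$. If $T$ has the Laplace density $\exp(-|t|/a)/(2a)$, it equals $1/(2+4\cosh\frac1{3a})$.*

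*Proof.* (i) Let $z$ be the fractional part of $t+\theta$. The function $\varphi-\sigma/6=\frac12-z$ has the periodic antiderivative $\frac12z(1-z)-\frac1{16}$, which is bounded by $\frac1{16}$. Integration by parts gives the first bound. The density of $T$ modulo one has mean one and variation at most $V$ on the circle. It is thus at most $1+V/2$, which gives the second bound.

(ii) Checking the three thirds of a period shows that $\varphi(t)+\varphi(-t)=\sigma[t\in\mathcal M]$ for $t\notin\pm\frac13+\mathbb Z$. Symmetry gives the identity.

For the inequalities, we may take $T$ uniform on $[-a,a]$. Translation by $-\frac13$ maps $\mathcal M\cap(0,a)$ into $(0,a)\setminus\mathcal M$, so $\mathbb P(T\in\mathcal M)\le\frac12$. Equality holds for $a=\frac23$, and the probability is zero for $a\le\frac13$.

The points of $-\theta+\mathbb Z$ have absolute values that are distinct positive multiples of $\frac13$. None lies within $\eta$ of $[-a,a]$ if $a<\frac16$. Otherwise at most $3(a+\eta)\le6a$ of them do, and each contributes at most $\eta/a$ to $\omega_\eta$.

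(iii) By the Jacobi triple product, the density of a centered Gaussian modulo one decreases on $[0,\frac12]$. Hence $\mathbb P(T\in\mathcal M)\le\frac13$. In the Laplace case, put $z=\exp(-\frac1{3a})$. Summing a geometric series gives $\mathbb P(T\in\mathcal M)=(z-z^2)/(1-z^3)=1/(1+z+z^{-1})$. ∎

### 4.2. The Lossy Transform Operator

Let $p_1,\dots,p_6\in\{0,1\}$ be the parities of

$$
a_0+a_3,\quad a_1+a_2,\quad b_0+b_2,\quad b_1+b_3,\quad c_1,\quad y_3
$$

in (3.1). The last two are functions of $y$, so they are also defined in the backward transform. Define the column vectors

$$
\begin{gathered}
G_1=(1,0,0,0),\quad G_2=(0,0,1,0),\quad G_3=(1,0,0,1),\quad G_4=(-1,0,0,1),\\
G_5=\tfrac12(-1,1,-1,1),\quad G_6=\tfrac14(-3,-1,1,3).
\end{gathered}
$$

**Lemma 4.3.** *For all $a,y\in\mathbb Z^4$,*

$$
a=L^{-1}\tilde La+\sum_{j=1}^6p_jG_j,\qquad \tilde L^{-1}y=L^{-1}y+p_5G_5+p_6G_6 .
$$

*The two correction terms have norms at most $13/4$ and $5/4$, respectively.*

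*Proof.* If $H(a,b)=(s,t)$ and $p$ is the parity of $a+b$, then $a=s-t+p$ and $b=s+t$. Applying this four times, with $y=\tilde La$, gives $a=\tilde L^{-1}y+\sum_{j\le4}p_jG_j$. Moreover,

$$
\tilde L^{-1}y=(y_0-y_2-c_-,\ \ y_0+y_2+c_+,\ \ y_0+y_2-c_+,\ \ y_0-y_2+c_-),
$$

where $c_\pm=c_3\pm c_1$. From $c_1=y_1+(y_3-p_6)/2$ and $c_3=y_3-(c_1-p_5)/2$ we obtain

$$
c_+=\tfrac12y_1+\tfrac54y_3+\tfrac12p_5-\tfrac14p_6,\qquad
c_-=-\tfrac32y_1+\tfrac14y_3+\tfrac12p_5+\tfrac34p_6 .
$$

Substitution proves both identities. The bounds follow from the entries of the $G_j$. ∎

The exact formulas rest on one arithmetic property: all entries in a row of $L$ have the same power of two in the denominator. Set $(\gamma_0,\gamma_1,\gamma_2,\gamma_3)=(2,4,2,3)$ and $\gamma(\nu)=\sum_j\gamma_{\nu_j}\le4d$.

**Lemma 4.4.** *Let $Y$ be one of $b_0+b_2$, $b_1+b_3$, $c_1$, $y_\nu$, and let $\gamma$ be $1$, $1$, $2$, $\gamma_\nu$, respectively. There is a vector $n_Y$ with four odd entries such that*

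$$
Y(a+2^\gamma z)=Y(a)+n_Y\cdot z\qquad(a,z\in\mathbb Z_2^4). \tag{4.1}
$$

*In $d$ dimensions, adding $2^{\gamma(\nu)}z$ to $w$ adds $2^{\gamma(\nu)}(L_dz)_\nu$ to $y_\nu$, and this linear form in $z$ has odd integer coefficients.*

*Adding $16z$ to $a$ leaves $p_1,\dots,p_6$ unchanged. Adding $4z$ or $16Lz$ to $y$ leaves $p_5,p_6$ unchanged, and so adds $4L^{-1}z$ or $16z$, respectively, to $\tilde L^{-1}y$.*

*Proof.* Apply $\lfloor(u+2u')/2\rfloor=\lfloor u/2\rfloor+u'$ to each line of (3.1). For the first three quantities, $n_Y$ is $(1,1,1,1)$, $(-1,1,-1,1)$, and $(1,1,-1,-1)$. For $y_\nu$, it is $2^{\gamma_\nu}$ times row $\nu$ of $L$. Composing (4.1) over the axes gives the $d$-dimensional statement.

Each of the listed shifts changes the quantities defining the stated parities by even numbers. The effect on $\tilde L^{-1}y$ then follows as in Lemma 4.3. ∎

**Lemma 4.5.**

(i) *Let $a_0,\dots,a_3$ be independent with $a_i\sim U_{s_i}$, and put $s=\min_is_i$. Then $y_\nu\sim U_{(s-\gamma_\nu)_+}$, and $\mathbb E\sum_jp_jG_j$ equals*

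$$
\begin{aligned}
\rho(s_0,\dots,s_3):=\tfrac12\big(&[\min(s_0,s_3)=0]\,G_1+[\min(s_1,s_2)=0]\,G_2\\
&+[s\le1](G_3+G_4)+[s\le2]\,G_5+[s\le3]\,G_6\big).
\end{aligned}
$$

(ii) *If all $s_i=0$, then $y_0,\dots,y_3$ are independent.*

(iii) *Let $y_0,\dots,y_3$ be independent with law $U_r$. Then each entry of $\tilde L^{-1}y$ has law $U_{(r-2)_+}$, and $\mathbb Ep_5=\frac12[r\le1]$, $\mathbb Ep_6=\frac12[r=0]$.*

*Proof.* (i) Take $Y$ and $\gamma$ as in Lemma 4.4. Since $Y(0)=0$, equation (4.1) shows that $Y\in2^{(s-\gamma)_+}\mathbb Z_2$. Adding $2^{\max(s,\gamma)}$ to an entry with $s_i=s$ preserves the law of $a$, and it adds an odd multiple of $2^{(s-\gamma)_+}$ to $Y$. By (2.1), $Y\sim U_{(s-\gamma)_+}$.

The parity of $Y$ is therefore fair if $s\le\gamma$, and zero otherwise. This gives the means of $p_3,\dots,p_6$. Those of $p_1$ and $p_2$ are immediate.

(ii) The right shift preserves $U_0$. Adding a function of one coordinate to another preserves the product law. The transform (3.1) is a composition of such maps.

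(iii) By Lemma 4.4, the entries lie in $2^{(r-2)_+}\mathbb Z_2$. The last column of $4L^{-1}$ is odd, so adding $2^{\max(r,2)}$ to $y_3$ adds an odd multiple of $2^{(r-2)_+}$ to each entry. Now apply (2.1).

If $r\le1$, adding $2$ to $y_3$ preserves the law and flips $p_5$. If $r\ge2$, then $p_5=0$. The claim for $p_6$ is immediate. ∎

### 4.3. Transform Coefficients of Smooth Blocks

Let $f$ be $C^\infty$ on a neighborhood of $[0,1]^d$, and put

$$
h=\frac1{4N},\qquad \Gamma_N=\Big\{0,\frac1N,\dots,\frac{N-1}N\Big\}^d,\qquad x(u)=\big(f(u+hi)\big)_{i\in I}.
$$

The blocks of the sampled array are $x(u)$ for $u\in\Gamma_N$. Set $(\kappa_0,\kappa_1,\kappa_2,\kappa_3)=(1,-1,-\frac12,\frac18)$ and $\kappa(\nu)=\prod_j\kappa_{\nu_j}$. The next lemma records the familiar decay of the coefficients.

**Lemma 4.6.** *As $h\to0$, $h^{-|\nu|}(L_dx(\cdot))_\nu\to\kappa(\nu)\,\partial^\nu f$ in $C^r([0,1]^d)$ for every $r$.*

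*Proof.* Row $n$ of $L$ annihilates the vectors $(i^j)_{i=0}^3$ with $j<n$, and it maps $(i^n/n!)_{i=0}^3$ to $\kappa_n$. Hence, among the monomials of total degree at most $|\nu|$, row $\nu$ of $L_d$ annihilates all except $i^\nu$. Apply Taylor's theorem to $f$ and to each of its derivatives. ∎

The following lemma will replace the assumption of random bits.

**Lemma 4.7.** *Let $F$ be curved, and let $F_N\to F$ in $C^r([0,1]^d)$ for every $r$. Suppose that $W_N\to\infty$ and $W_N\le N^A$ for a constant $A$. Then, for every box $\Omega\subset[0,1]^d$,*

$$
N^{-d}\sum_{u\in\Gamma_N\cap\Omega}\exp\big(2\pi\mathrm i\,W_NF_N(u)\big)\to0 .
$$

*Proof.* Let $r$ be the least integer with $r\ge2$ and $W_N\le N^{r-1}$. It takes finitely many values, so we may assume it is constant.

The exceptional set in Definition 2.1 is compact and null. Thus, apart from boxes of arbitrarily small total volume, $\Omega$ is a finite disjoint union of boxes on each of which some $|\partial_j^rF|$ is bounded below by a positive constant. The boxes of small volume contribute at most that volume in the limit. It suffices to treat one of the remaining boxes.

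On a grid line in direction $j$, the phase $n\mapsto W_NF_N(\dots,n/N,\dots)$ has $r$th derivative comparable in size to $B=W_NN^{-r}$. This holds uniformly over the lines for large $N$. By Theorem 2.2, the sum along the line, divided by $N$, is

$$
O\Big(B^{c_r}+\big(N^{4-2^{3-r}}B\big)^{-c_r}\Big).
$$

We have $B\le1/N$. If $r=2$, then $N^{4-2^{3-r}}B=W_N$. If $r\ge3$, minimality of $r$ gives $B>N^{-2}$, so $N^{4-2^{3-r}}B\ge N$. In both cases the bound tends to zero. Summing over the at most $N^{d-1}$ lines completes the proof. ∎

## 5. The Total Compression Error

We begin with two decompositions of the error. Let $R_j$ and $R_j'$ be the arrays of correction terms from Lemma 4.3 in the forward and backward pass $j$. Let $A_j$ apply $L^{-1}$ along axes $1,\dots,j-1$.

**Lemma 5.1.** *For every $w\in\mathbb Z^I$,*

$$
\hat w-w=L_d^{-1}(Qy-y)+\sum_{j=1}^dA_j(R_j'-R_j). \tag{5.1}
$$

*The arrays $R_j$ depend only on $w$ modulo $2^{4d}$. The arrays $R_j'$ and $Qy-y$ depend only on $w$ modulo $2^{m+4d}$. If $m\ge2d$, then every $R_j'$ vanishes.*

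*Proof.* Iterating Lemma 4.3 gives

$$
w=L_d^{-1}y+\sum_jA_jR_j,\qquad \hat w=L_d^{-1}Qy+\sum_jA_jR_j'. \tag{5.2}
$$

Add an element of $2^{4d}\mathbb Z^I$ to $w$. By Lemma 4.4 and induction, the shift entering each forward pass lies in $16\mathbb Z^I$ and is transformed linearly. Hence no $R_j$ changes.

If the added element lies in $2^{m+4d}\mathbb Z^I$, then $y$ moves by an element of $\Delta\mathbb Z^I$, and $Qy$ moves by the same element. The shift entering each backward pass then has the form $16Lz$ on every line. That pass returns the shift $16z$ and leaves $R_j'$ unchanged.

Finally, suppose $m\ge2d$. The input of backward pass $j$ lies in $2^{m-2(d-j)}\mathbb Z^I\subset4\mathbb Z^I$, so $p_5=p_6=0$. ∎

The second decomposition is in terms of the exact normalized coefficients

$$
t=L_dx/\delta .
$$

From now on, $\eta=(4d+2)\varepsilon$. For $d\le4$, the condition $\eta\le\frac16$ holds whenever $\beta\le k-5$.

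**Lemma 5.2.** *Suppose $\eta\le\frac16$. For every nonzero real block $x$,*

$$
\big\|\hat x-x-\delta L_d^{-1}\big(\varphi(t)+\chi\big)\big\|\le3\Lambda\varepsilon\delta,
$$

*where $\chi_\nu\in\{-1,0,1\}$, and $\chi_\nu=0$ unless $\operatorname{dist}(t_\nu+\theta,\mathbb Z)\le\eta$.*

*Proof.* We have $\|x\|<2^{e+1}$ and $2^\ell\le2^{e+1-k}=\varepsilon\delta$. Hence $\|2^\ell w-x\|\le2\varepsilon\delta$. Lemma 4.3 and $\|L\|=1$ give $\|y-L_dw\|\le13d/4$. Therefore

$$
\|y/\Delta-t\|\le(2+13d/4)\,\varepsilon\le\eta .
$$

By Lemma 4.1, the vector $z=Qy/\Delta$ equals $t+\varphi(t)+\chi$ with $\chi$ as stated, and $\|z-t\|\le\frac23+\eta\le\frac56$. By (5.2),

$$
\|2^\ell\hat w-\delta L_d^{-1}z\|\le\tfrac54\sum_{j<d}\big(\tfrac{15}4\big)^j\,2^\ell\le\tfrac12\Lambda\varepsilon\delta .
$$

It follows that $\|2^\ell\hat w\|\le2^{e+1}+\Lambda\delta$. Since $\beta\ge3$, we have $2^{1-k}\le\varepsilon$, so the final rounding contributes at most $2^{1-k}(2^{e+1}+\Lambda\delta)\le(2+\Lambda)\varepsilon\delta$. The total is at most $(2+\frac32\Lambda)\varepsilon\delta\le3\Lambda\varepsilon\delta$. ∎

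### 5.1. Inputs with Random Trailing Bits

Define

$$
\psi_r=\begin{cases}\frac18(4,0,4,8)^t,&r\le0,\\[2pt] \frac18(1,-1,5,11)^t,&r=1,\\[2pt] \frac18(-1,1,3,13)^t,&r\ge2.\end{cases}
$$

**Theorem 5.3.** *Let $m\ge0$, and let $w$ be a random integer block whose residue modulo $2^{m+4d}$ is uniform. Then the entries of $Qy-y$ are independent and uniform on $\Delta$ consecutive integers, and*

$$
\mathbb E[\hat w-w]=\frac{\sigma\Delta-1}6\,g^{\otimes d}-\sum_{j=1}^dg^{\otimes(j-1)}\otimes\psi_{m-2(d-j)}\otimes\mathbf 1^{\otimes(d-j)}. \tag{5.3}
$$

*Proof.* By Lemma 5.1, we may compute the terms of (5.1) with independent $U_0$ entries in place of $w$. By Lemma 4.5(i)–(ii), the entries remain independent with law $U_0$ after every forward pass. Lemma 4.1 gives the claim about $Qy-y$ and the first term of (5.3). The mean of $R_j$ on each line is $\frac12\sum_nG_n$.

The entries of $Qy$ are independent, and they have law $U_m$ by (2.1). The four inputs on a line of backward pass $j$ depend on disjoint sets of these entries, so they are independent. By Lemma 4.5(iii) and induction, each has law $U_{r_+}$ with $r=m-2(d-j)$. The mean of $R_j-R_j'$ on each line is therefore

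$$
\tfrac12\big(G_1+G_2+G_3+G_4+[r\ge2]\,G_5+[r\ge1]\,G_6\big)=\psi_r .
$$

Applying $A_j$ replaces the first $j-1$ factors $\mathbf 1$ by $g$. ∎

For $m\ge2d$, the sum in (5.3) is $-L_d^{-1}\mathbf E_d$, up to the numbering of the axes. Thus we recover (1.1), with $\pm\Delta$ replaced by the exact value $\sigma\Delta-1$. The case $m<2d$, in which the backward transform is nonlinear, is excluded in [4].

When $q>k$, floating-point data cannot satisfy the hypothesis of Theorem 5.3, because the largest entry of $w$ ends in $q-k$ zeros. We treat such data next.

Fix signs $\xi_i=\pm1$ and exponents $e_i$ with maximum $e$. The last fraction bit of $2^{-\ell}x_i$ has position

$$
s_i=q-k-(e-e_i).
$$

Define arrays $s^{(j)}$ and $\rho^{(j)}$ recursively, starting from $s^{(0)}_i=(s_i)_+$. Suppose a line along axis $j$ carries the values $(a_0,\dots,a_3)$ in $s^{(j-1)}$. Then it carries $\big((\min a-\gamma_n)_+\big)_{n=0}^3$ in $s^{(j)}$, and $\rho(a_0,\dots,a_3)$ in $\rho^{(j)}$. In particular, $s^{(d)}_\nu=(\min_is_i-\gamma(\nu))_+$. Finally, put

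$$
\mu_\nu=\tfrac16\Big((-2)^m-(-2)^{\min(m,\,s^{(d)}_\nu)}\Big),\qquad \zeta_i=\tfrac12\,\xi_i\big(1-2^{\min(s_i,0)}\big).
$$

**Theorem 5.4.** *Let $x_i=\xi_i2^{e_i}\big(1+\sum_{j=1}^{k-1}b_{ij}2^{-j}\big)$, where the $b_{ij}$ are independent fair bits. Suppose that*

$$
e-e_i\le\min(k-1,\ q-1-4d)\ \text{ for all }i,\qquad 4d+3\le\beta\le q+2-2d .
$$

*Then*

$$
\mathbb E[2^\ell\hat w-x]=2^\ell\Big(L_d^{-1}\mu-\sum_{j=1}^dA_j\rho^{(j)}-\zeta\Big). \tag{5.4}
$$

*If also $\beta\le k+1-2d$, then $\hat x=2^\ell\hat w$, so (5.4) is exactly $\mathbb E[\hat x-x]$.*

*Proof.* Step 2 removes the fair bits in positions $s_i,\dots,-1$, if there are any. Hence $\mathbb E[w-2^{-\ell}x]=-\zeta$. Since $m\ge2d$, every $R_j'$ vanishes. It remains to find the means of $R_j$ and $Qy-y$.

Let $K=\max(4d,q-k)$. The leading bit of $|w_i|$ has position $q-1-(e-e_i)\ge K$. Thus, modulo $2^K$, the entries $w_i$ are independent with laws $U_{s_i^{(0)}}$. Let $w'$ have independent entries with exactly these laws.

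The four inputs on a line of a forward pass depend on disjoint sets of entries of $w'$. By Lemma 4.5(i) and induction, each entry after pass $j$ has the law prescribed by $s^{(j)}$, and $R_j$ has mean $\rho^{(j)}$. Since $R_j$ depends only on residues modulo $2^{4d}$, its mean is the same for $w$.

Now fix $\nu$, and write $n=K-\gamma(\nu)\ge s^{(d)}_\nu$. By Lemma 4.4, $y_\nu$ modulo $2^n$ depends only on $w$ modulo $2^K$. Hence $y_\nu$ has law $U_{s^{(d)}_\nu}$ modulo $2^n$.

To pass from modulus $2^n$ to modulus $\Delta$, choose $i$ with $e_i=e$. The entry $w_i$ has law $U_{q-k}$ modulo $2^{q-1}$, and $q-1\ge m+4d$ because $\beta\ge4d+3$. Adding $2^K$ to this entry therefore preserves the law of $w$ modulo $2^{m+4d}$. It also adds an odd multiple of $2^n$ to $y_\nu$. So the law of $y_\nu$ modulo $\Delta$ is invariant under adding multiples of $2^n$, and it is determined by the law modulo $2^n$. We conclude that $y_\nu$ has law $U_{s^{(d)}_\nu}$ modulo $\Delta$. Lemma 4.1 gives $\mathbb E[Qy-y]=\mu$, and (5.1) gives (5.4).

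For the last claim, $\hat w=L_d^{-1}Qy$ lies in $2^{m-2d}\mathbb Z^I$, and

$$
\|\hat w-w\|\le\Lambda\big(\tfrac23\Delta+\tfrac{13d}4\big)\le2^{m+2d+1}\le2^q .
$$

Thus $\|\hat w\|<2^{q+1}$. Each entry of $\hat w$ has at most $q+1-m+2d=\beta+2d-1\le k$ significant bits. ∎

### 5.2. Inputs with an Arbitrary Distribution

We now allow any dependence among the entries and any sizes of the coefficients. We condition on the block exponent, so that $\delta$ is constant. The coefficients are then bounded. To allow Gaussian or Laplace models, we include a total variation distance, defined as the largest difference between the probabilities of an event.

**Theorem 5.5.** *Let $x$ be a random real block with exponent $e$, and suppose $\eta\le\frac16$. For each $\nu$, let $T_\nu$ be a random variable whose law is within total variation distance $\tau$ of the law of $t_\nu$. Then*

$$
\Big\|\mathbb E[\hat x-x]-\delta\sum_\nu\mathbb E\varphi(T_\nu)\,v_\nu\Big\|\le\Lambda\delta\Big(3\varepsilon+2\tau+\max_\nu\omega_\eta(T_\nu)\Big). \tag{5.5}
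$$

*If each $T_\nu$ is symmetric unimodal or has a density of total variation at most $4$, then the right side is at most*

$$
\Lambda\delta\big((24d+15)\,\varepsilon+2\tau\big).
$$

*Each symmetric unimodal $T_\nu$ has $\mathbb E\varphi(T_\nu)=\frac\sigma2\,\mathbb P(T_\nu\in\mathcal M)$.*

*Proof.* The range of $\varphi$ is an interval of length one, so $|\mathbb E\varphi(t_\nu)-\mathbb E\varphi(T_\nu)|\le\tau$. Also, $\mathbb E|\chi_\nu|\le\omega_\eta(T_\nu)+\tau$. Taking expectations in Lemma 5.2 gives (5.5). The other statements follow from Lemma 4.2, which gives $\omega_\eta\le6\eta$ in both cases. ∎

One may always take $T_\nu=t_\nu$ and $\tau=0$. In the second bound, the remainder is then a fixed multiple of the floating-point spacing $\varepsilon\delta$, however concentrated the symmetric unimodal coefficients are. A coefficient with a slowly varying density contributes about $\sigma/6$, as in (1.1). One that stays in $(-\frac13,\frac13)$ with mean zero contributes nothing. Lemma 4.2 covers the transition between these cases.

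### 5.3. Smooth Fields

We now drop the random model. Let $f$ and $x(u)$ be as in Section 4.3. Let $k$, $q$, and $\beta$ depend on $N$, with $\sigma$ fixed and

$$
\beta\to\infty,\qquad \beta=O(\log N),\qquad k-\beta\to\infty. \tag{5.6}
$$

The last condition says that round-off is small compared with the step. We also assume that the limits

$$
\lambda_n=\lim_{N\to\infty}2^{\beta-3}h^n\in[0,\infty],\qquad n=0,\dots,3d,
$$

exist, which is always true along a subsequence. Note that $\lambda_0=\infty$.

Let $D(u)=2^{\lfloor\log_2|f(u)|\rfloor}$, and let $X$ be uniform on $[0,1]^d$. Define $T_\nu$ as follows:

* If $\lambda_{|\nu|}=\infty$, then $T_\nu$ is uniform on $(0,1)$. These variables are independent of each other and of $X$.
* If $\lambda_{|\nu|}<\infty$, then $T_\nu=\lambda_{|\nu|}\,\kappa(\nu)\,\partial^\nu f(X)/D(X)$.

Finally, let

$$
Z=D(X)\sum_\nu\varphi(T_\nu)\,v_\nu .
$$

**Theorem 5.6.** *Assume (5.6), and suppose that $\partial^\nu f$ is curved for every $\nu\in I$ with $\lambda_{|\nu|}>0$.*

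(i) *The mean error over the blocks satisfies*

$$
\lim_{N\to\infty}\ \frac{2^{\beta-3}}{N^d}\sum_{u\in\Gamma_N}\big(\hat x(u)-x(u)\big)=\mathbb EZ .
$$

(ii) *Suppose also that, for each $n$ with $\lambda_n=\infty$, every nontrivial rational combination of the functions $\partial^\nu f$ with $\nu\in I$ and $|\nu|=n$ is curved. Then the empirical distribution of $2^{\beta-3}(\hat x(u)-x(u))$, $u\in\Gamma_N$, converges weakly to the law of $Z$, and all moments converge.*

*Proof.* We have $\varepsilon\to0$ and $2^{\beta-3}\delta=2^e$. By Lemma 5.2,

$$
2^{\beta-3}(\hat x-x)=2^e\Big(\sum_\nu\big(\varphi(t_\nu)+\chi_\nu\big)v_\nu+O(\varepsilon)\Big). \tag{5.7}
$$

These vectors are uniformly bounded, because $f$ is bounded.

*Fixing the exponent.* The set where $|f|$ is zero or a power of two is closed. It is null because $f$ is curved. Up to a set of arbitrarily small volume, its complement is a finite union of nonoverlapping closed boxes. By boundedness, it suffices to prove the statements on one such box $\Omega$, with $X$ uniform on $\Omega$.

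On $\Omega$ we have $2^e<|f|<2^{e+1}$ for a fixed $e$. Since $h\to0$ and $k\to\infty$, every block $x(u)$ with $u\in\Omega$ has exponent $e$ for large $N$. Lemma 4.6 then gives

$$
t_\nu(u)=2^{\beta-3-e}h^{|\nu|}\big(\kappa(\nu)\,\partial^\nu f(u)+o(1)\big), \tag{5.8}
$$

where the $o(1)$ term tends to zero in every $C^r$ norm.

*Equidistribution.* Let $\mathcal A=\{\nu:\lambda_{|\nu|}=\infty\}$. Take a nonzero integer vector $(a_\nu)_{\nu\in\mathcal A}$, and let $n$ be the least $|\nu|$ with $a_\nu\ne0$. By (5.8), $\sum_\nu a_\nu t_\nu=W_NF_N$, where

$$
W_N=2^{\beta-3-e}h^n,\qquad F_N\to F=\sum_{|\nu|=n}a_\nu\,\kappa(\nu)\,\partial^\nu f
$$

in every $C^r$ norm. The terms with $|\nu|>n$ carry an extra factor of $h$ and vanish in this limit. We have $W_N\to\infty$, and $W_N$ is bounded by a power of $N$ because of (5.6).

Under the hypothesis of (ii), $F$ is curved. Lemma 4.7 shows that the normalized sums of $\exp(2\pi\mathrm i\sum_\nu a_\nu t_\nu)$ tend to zero on every sub-box of $\Omega$. Let $u_N$ be uniform on $\Gamma_N\cap\Omega$. By Weyl's criterion,

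$$
\big(u_N,\ (t_\nu(u_N)\bmod1)_{\nu\in\mathcal A}\big)
$$

converges in law to the uniform distribution on $\Omega\times(\mathbb R/\mathbb Z)^{\mathcal A}$.

For $\nu\notin\mathcal A$, equation (5.8) shows that $t_\nu$ converges uniformly to $\lambda_{|\nu|}\kappa(\nu)\,\partial^\nu f/2^e$. Hence $t(u_N)\bmod1$ converges in law to $T\bmod1$.

*Passing to the limit.* No $T_\nu$ puts mass on the set $-\theta+\mathbb Z$ where $\varphi$ jumps. Indeed, $T_\nu$ is uniform, or identically zero, or a nonzero multiple of a curved function of $X$. Therefore $\varphi(t(u_N))$ converges in law to $\varphi(T)$. Since $\eta\to0$, we also have $\mathbb P(\chi\ne0)\to0$. Equation (5.7) now gives weak convergence, and boundedness gives convergence of moments. This proves (ii).

For (i), linearity allows us to treat one $\nu$ at a time. The same argument then involves only vectors $a$ supported on $\nu$. For these, $F$ is a nonzero multiple of $\partial^\nu f$, which is curved by hypothesis. ∎

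Some nondegeneracy is necessary, since $f\equiv1$ is compressed without error. For $f$ analytic on a connected neighborhood, the hypothesis of (i) holds as soon as $\partial^{(3,\dots,3)}f$ is not a polynomial. Both hypotheses hold for $f(u)=\exp(-\sum_ju_j^2)$.

They also hold for almost every realization of a stationary Gaussian field that has smooth paths and a spectral density. In that case each derivative appearing in Definition 2.1 has positive variance at every point, and Fubini's theorem applies to the countably many conditions.

Let $\bar\delta=2^{3-\beta}\int D$, which is asymptotic to the average step.

**Corollary 5.7.** *In the setting of Theorem 5.6(i), suppose that $\beta/\log_2(1/h)\to\alpha$, where $\alpha>0$ and $\alpha\notin\{1,\dots,3d\}$. Then*

$$
\frac1{N^d}\sum_{u\in\Gamma_N}\big(\hat x(u)-x(u)\big)=\frac{\sigma\bar\delta}6\big(g_\alpha+o(1)\big),\qquad g_\alpha=\sum_{|\nu|<\alpha}v_\nu .
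$$

*There are $3d+1$ distinct patterns $g_\alpha$. The pattern $L_d^{-1}\mathbf 1$ of (1.1) occurs if and only if $\alpha>3d$.*

*Proof.* We have $\lambda_n=\infty$ for $n<\alpha$ and $\lambda_n=0$ for $n>\alpha$. The mean of $\varphi$ over a period is $\sigma/6$, and $\varphi(0)=0$. The last two statements hold because the $v_\nu$ are linearly independent. ∎

## 6. Examples

The values in this section are computed from the formulas above, not from experiments.

### 6.1. Single-Precision Blocks

Let $d=1$, $k=24$, $q=30$, and $7\le\beta\le23$. Suppose the four entries have the same exponent and independent uniform fractions. Then $\rho^{(1)}=\zeta=0$ and $s^{(1)}=(4,2,4,3)$. Theorem 5.4 gives

$$
\mathbb E[\hat x-x]=\frac{\sigma\delta}6\,g-2^\ell\cdot\tfrac43(1,3,5,-1)^t .
$$

Formula (1.1) has the second term $2^\ell\cdot\frac18(1,-1,-3,-13)^t$, which it attributes to the transform. For these blocks the transform is exact, and the second term comes from the trailing zeros.

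### 6.2. The Worst Case for Unimodal Coefficients

Suppose $T_0$ is uniform on an interval of length one and the other $T_\nu$ are symmetric unimodal. Since $v_0=\mathbf 1$, Lemma 4.2 shows that the main term of (5.5) has norm at most

$$
\delta\Big(\frac16+\frac{\Lambda-1}4\Big).
$$

Row $(1,\dots,1)$ of $L_d^{-1}$ is positive, so this value is attained when the other $T_\nu$ are uniform on $[-\frac23,\frac23]$.

Such blocks exist with $\tau=0$ when $\beta\ge2d+5$. Center $T_0$ at $3\cdot2^{\beta-4}$ and put $x=\delta L_d^{-1}T$. All entries then lie within $2^{e-2}$ of $3\cdot2^{e-1}$, so the block has exponent $e$.

The attained value exceeds the leading term $\delta\Lambda/6$ of (1.1) by the factor $\frac32-\frac1{2\Lambda}$. On the other hand, if the $T_\nu$ with $\nu\ne0$ are mixtures of centered Gaussians, the main term has norm at most $\delta\Lambda/6$ by Lemma 4.2(iii). For that class, the worst-case reading of (1.1) is correct in the maximum norm.

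### 6.3. Bias Patterns of Smooth Fields

**Table 2.** The patterns $g_\alpha$ of Corollary 5.7. The last row is the prediction of (1.1).

| Range of $\alpha$ | $d=1$, all positions | $d=3$, position $(2,2,2)$ | $d=3$, position $(3,3,3)$ |
|---|---|---|---|
| $(0,1)$ | $(1,1,1,1)$ | $1$ | $1$ |
| $(1,2)$ | $\frac12(5,3,1,-1)$ | $-\frac12$ | $-\frac72$ |
| $(2,3)$ | $\frac12(3,5,3,-3)$ | $\frac{13}4$ | $\frac14$ |
| $(3d,\infty)$ | $\frac14(5,15,1,-5)$ | $\frac1{64}$ | $-\frac{125}{64}$ |

For smooth fields, (1.1) is not an entrywise bound and need not have the correct sign. For $d=3$ and $2<\alpha<3$, the limiting bias at position $(2,2,2)$ is $208$ times the predicted value. In three dimensions, the predicted pattern is reached only when the step is of smaller order than $h^9$.

## 7. Consequences for Bias Correction

Two corrections are studied in [4]. Both add to every coefficient an integer within one of $-\sigma\Delta/6$. *Precompression* rounding adds it before $Q$. *Postcompression* rounding, proposed in [5], adds it after $Q$.

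**Corollary 7.1.** *Theorem 5.6 holds for precompression rounding with $\varphi(t)$ replaced by $\lfloor t+\frac12\rfloor-t$. It holds for postcompression rounding with $\varphi$ replaced by $\varphi-\sigma/6$. In the setting of Corollary 5.7, the following statements hold.*

(i) *With precompression rounding, the mean error is $o(\bar\delta)$. Under the hypothesis of Theorem 5.6(ii), the covariance matrix of $2^{\beta-3}(\hat x-x)$ converges to*

$$
\frac1{12}\Big(\int D^2\Big)\sum_{|\nu|<\alpha}v_\nu v_\nu^t .
$$

(ii) *With postcompression rounding, the mean error is*

$$
-\frac{\sigma\bar\delta}6\big(g^{\otimes d}-g_\alpha+o(1)\big).
$$

*For $\alpha<1$, its norm is asymptotically $\Lambda-1$ times the norm of the uncorrected mean error.*

*Proof.* In units of the step, the added integer is $-\sigma/6+O(\varepsilon)$, because $1/\Delta\le\varepsilon$. The proof of Lemma 5.2 therefore applies with larger constants and with the stated replacement for $\varphi$. For precompression rounding, $\theta$ becomes $\frac12$.

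The proof of Theorem 5.6 uses only that $\varphi$ is bounded, has period one, and is continuous outside one coset of $\mathbb Z$ that does not contain zero. Both replacements have these properties.

Both replacements map a uniform $T_\nu$ to a uniform variable on $(-\frac12,\frac12)$. At zero, the first equals $0$ and the second equals $-\sigma/6$. This gives the stated means and the covariance. For $\alpha<1$, we have $g_\alpha=\mathbf 1$ and $\|g^{\otimes d}-\mathbf 1\|=\Lambda-1$. ∎

Fox and Lindstrom observed that postcompression rounding can introduce bias when leading bits are lost. Part (ii) quantifies this for smooth fields: when $d=3$ and $\alpha<1$, the correction multiplies the bias by about $52$.

Part (i) shows that precompression rounding removes the bias to leading order, but it does not make the error white. The limiting covariance is singular for every $\alpha<3d$ covered by the corollary.

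At a critical scale, where some $\lambda_n$ is finite and positive, even precompression rounding can leave a bias. Take $d=1$, $f(u)=\exp(u)$, and $h=2^{-\beta}$. Then $\lambda_1=\frac18$, $\lambda_2=\lambda_3=0$, and $|T_1|<\frac14$. The limit in Theorem 5.6(i) is $\frac18\big(\int_0^1f\big)v_1\ne0$.

## 8. Conclusion

We determined the bias of fixed-precision ZFP without assuming that the intermediate bits are random or that the leading bits survive truncation. For uniformly random trailing bits, the bias has a closed form within the stated ranges. For general distributions, it is determined by the marginal laws of the coefficients, up to an explicit remainder. For nondegenerate smooth fields, equidistribution replaces the random model. Away from critical scales, each coefficient that is large compared with the step contributes one sixth of a step, and the others contribute nothing to leading order.

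Three limitations remain. Theorem 5.6 is asymptotic, requires a growing word length, and gives no rate, whereas Theorems 5.3–5.5 apply at a fixed word length. For $\beta>k+1-2d$, Theorem 5.4 gives the bias before the final conversion to floating point. Finally, we have not treated the fixed-rate mode, in which the number of discarded digits depends on the coefficients.

## References

[1] T. Chen, *Non-asymptotic moment bounds for random variables rounded to non-uniformly spaced sets*, arXiv:2007.11041, 2020.

[2] J. Diffenderfer, A. Fox, J. Hittinger, G. Sanders, and P. Lindstrom, *Error analysis of ZFP compression for floating-point data*, SIAM J. Sci. Comput., 41 (2019), pp. A1867–A1898.

[3] A. Fox, J. Diffenderfer, J. Hittinger, G. Sanders, and P. Lindstrom, *Stability analysis of inline ZFP compression for floating-point data in iterative methods*, SIAM J. Sci. Comput., 42 (2020).

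[4] A. Fox and P. Lindstrom, *Enhancing ZFP: A statistical approach to understanding and reducing error bias in a lossy floating-point compression algorithm*, arXiv:2407.01826, 2024.

[5] D. M. Hammerling, A. H. Baker, A. Pinard, and P. Lindstrom, *A collaborative effort to improve lossy compression methods for climate data*, in Proc. IEEE/ACM Workshop DRBSD-5, 2019.

[6] C. S. Güntürk, *Approximating a bandlimited function using very coarsely quantized data: Improved error estimates in sigma-delta modulation*, J. Amer. Math. Soc., 17 (2004), pp. 229–242.

[7] D. Jimenez, L. Wang, and Y. Wang, *White noise hypothesis for uniform quantization errors*, SIAM J. Math. Anal., 38 (2007), pp. 2042–2056.

[8] P. Lindstrom, *Fixed-rate compressed floating-point arrays*, IEEE Trans. Vis. Comput. Graph., 20 (2014), pp. 2674–2683.

[9] P. Lindstrom, *Error distributions of lossy floating-point compressors*, in JSM Proceedings, 2017.

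[10] A. B. Sripad and D. L. Snyder, *A necessary and sufficient condition for quantization errors to be uniform and white*, IEEE Trans. Acoust. Speech Signal Process., 25 (1977), pp. 442–448.

[11] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., revised by D. R. Heath-Brown, Oxford University Press, 1986.

[12] I. G. Vladimirov, *Quantized linear systems on integer lattices: A frequency-based approach*, arXiv:1501.04237, 2015.

[13] Y. Wang and Z. Xu, *The performance of PCM quantization under tight frame representations*, arXiv:1103.3846, 2011.
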